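# Memorization in CP Layers Is Spectrally Flat, and Compression Removes It

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural networks can fit corrupted labels exactly and still predict better than chance. Li et al. (2020) observed that layers stored in CP form tolerate such labels better than dense layers, and that memorization changes their CP spectrum. We determine what a CP layer learns when it memorizes. We consider one layer of order $N$, mode dimension $d$ and unrestricted width, trained on $m$ Gaussian inputs with noise level $\sigma$, where $Cd\le m\le d^N/4$. Every interpolating layer of minimal weight decay equals the true tensor plus an error of Frobenius norm $\Theta(\sigma)$ and operator norm $\Theta(\sigma\sqrt{d/m})$. The excess risk of the layer therefore stays of order $\sigma^2$ throughout this range. For a target of fixed rank, a low-rank approximation of the same layer, computed without fine-tuning, attains the minimax rate. The cost induced by weight decay is nonconvex, so the usual tools for minimum-norm interpolation do not apply. Our proof uses a rotation argument that needs only homogeneity and subadditivity of the cost.

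## 1 Introduction

Over-parameterized networks can memorize arbitrary labels (Zhang et al., 2017). Compression is one explanation of why they generalize nevertheless: if a small network reproduces a large one on the training set, then the small one generalizes (Arora et al., 2018).

Li et al. (2020) developed this approach for *CP layers*, whose weight tensors are stored as sums of rank-one components. Their bound is small when the amplitudes of the components, called the *CP spectrum*, decay quickly. They also report three findings on corrupted labels:

- CP networks have higher test accuracy than dense networks.
- Networks that have memorized are much harder to compress.
- The spectrum of such networks has a small leading value. Their Appendix A.5 leaves the reason open.

A bound that requires compression to preserve the training outputs cannot explain the first finding, because those outputs contain the noise. We instead describe the trained tensor itself, starting from the cost that weight decay assigns to it.

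**Definition 1.1 (CP cost).** An *atom* is a tensor $v_1\otimes\cdots\otimes v_N$ with unit vectors $v_k\in\mathbb R^d$. For $0<p<1$, let
$$\Omega_p(T)=\min\Big\{\sum_r\lambda_r^p:\ T=\sum_r\lambda_ru_r,\ \ \lambda_1\ge\lambda_2\ge\dots\ge0,\ \ u_r\text{ atoms}\Big\}.$$

*Remark.* By the arithmetic-geometric mean inequality, $\Omega_{2/N}(T)$ is the least weight decay $\frac1N\sum_{r,k}|v_{r,k}|^2$ among CP layers with $\sum_r v_{r,1}\otimes\cdots\otimes v_{r,N}=T$. For $N\ge3$ this cost is nonconvex. The case $N=2$, $p=2/k$ describes a product of $k\ge3$ matrices.

**Summary of Contributions**

1. **The exact order of the error.** The error of the interpolating layer has Frobenius norm $\Theta(\sigma)$, but its largest rank-one correlation is $\Theta(\sigma\sqrt{d/m})$. For random labels this gives the leading value of the spectrum, understood as the amplitude of the best rank-one approximation.
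2. **Compression improves generalization.** Low-rank approximation lowers the excess risk from $\Theta(\sigma^2)$ to the minimax order $\sigma^2d/m$. This rate holds for every weight decay from zero up to its natural scale.
3. **A bound for other architectures.** For any homogeneous subadditive cost, including those of Tucker and Tensor Train layers, we bound the operator norm of the error in terms of the cost of memorizing, provided the excess risk is $O(\sigma^2)$.
4. **A separation under corrupted labels.** When $d\ll m\ll d^N$, a dense layer performs at chance, a CP layer has a constant advantage, and the compressed CP layer has vanishing error.

## 2 Related Works

**Compression and generalization.** Arora et al. (2018) bound the risk of a compressed network. Suzuki et al. (2020) and Ledent et al. (2025) bound the risk of the original network when its spectra decay. In our setting the original and compressed layers have risks of different orders.

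**Minimum-norm interpolation.** Sharp risk bounds are known for the Euclidean norm (Bartlett et al., 2020) and the $\ell_1$ norm (Wang et al., 2022). Koehler et al. (2021) treat general norms, and Zhou et al. (2023) treat matrix sensing. These results concern convex costs. Error bounds of order $\sigma$ follow from the quotient property (Wojtaszczyk, 2010; see also Chinot et al., 2022), which extends to sparse vectors with $p<1$ (Saab and Yılmaz, 2010). Our Frobenius upper bound follows that route. To our knowledge, an operator-norm bound at the minimax scale was not known for interpolation with the nonconvex tensor or matrix costs studied here. Overfitting with a bounded, nonvanishing excess risk is called *tempered* (Mallinar et al., 2022).

**Truncation after training.** Thresholding the $\ell_1$ interpolator is an established method for support recovery (Saligrama and Zhao, 2011). Martin and Mahoney (2021) observe spikes above a bulk in the spectra of trained matrices. Staats et al. (2023) find experimentally that filtering the bulk helps under label noise. Corollary 5.2 proves this behavior for deep matrix factorization.

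**Comparison with Li et al. (2020).** Their theorem applies to deep networks and arbitrary data, and takes the spectrum as given. We treat one layer with Gaussian inputs, and derive the spectral structure from the training objective. Our compression also changes the training outputs by an amount of order $\sigma$, which is how it removes the noise.

## 3 Notations and Preliminaries

Fix $N\ge2$ and $0<p<1$. Tensors lie in $(\mathbb R^d)^{\otimes N}$, and rank means CP rank. We write $\|T\|_F$ for the Frobenius norm and $\|T\|=\max_{u\text{ atom}}\langle T,u\rangle$ for the operator norm. The dual of the operator norm is the nuclear norm $\|T\|_*$. The Euclidean norm of a vector is $|z|$, and $P_U$ is the orthogonal projection onto $U$.

The inputs $X_1,\dots,X_m$ have independent standard Gaussian entries, and the labels are $y_i=\langle T_*,X_i\rangle+\xi_i$. Put
$$\kappa=m/d,\qquad \tau=\sigma\sqrt{d/m}.$$

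**Assumption 3.1.** The following conditions hold throughout.

- **(a)** $\xi_i=\phi(\langle\Theta,X_i\rangle,\zeta_i)$, where the $\zeta_i$ are i.i.d. and independent of the inputs. The tensor $\Theta$ is either zero or has Frobenius norm one and rank at most $r_0$. Moreover $\mathbb E\xi_i^2=\sigma^2>0$, $\mathbb E\,\xi_i\langle\Theta,X_i\rangle=0$, and $\xi_i$ has sub-Gaussian norm at most $K\sigma$.
- **(b)** $\kappa_0d\le m\le d^N/4$, where $\kappa_0$ is a sufficiently large constant.
- **(c)** $\Omega_p(T_*)^{1/p}\le\sigma\sqrt\kappa$.

Independent noise corresponds to $\Theta=0$. A nonzero $\Theta$ allows corrupted binary labels. Condition (c) holds for any fixed rank and signal-to-noise ratio once $\kappa$ is large. The excess squared risk of a tensor $T$ is $\|T-T_*\|_F^2$.

Positive constants $c,C,\kappa_0$ depend only on $N,p,K,r_0$, and $\asymp$ denotes equality up to such constants. *With high probability* means with probability at least $1-Ce^{-cd}$.

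We use the normalized quantities
$$\mathsf XT=m^{-1/2}(\langle T,X_i\rangle)_i,\qquad \xi=m^{-1/2}(\xi_i)_i,\qquad y=\mathsf XT_*+\xi .$$

## 4 CP Layers under Label Noise: Compressibility and Generalization

### 4.1 Compression of a Trained Layer

**Original layer.** Given a cost $\Omega$ and a weight decay $\eta\ge0$, let $\hat T$ be any minimizer of
$$J(T)=\Omega(T)+h(|\mathsf XT-y|),\qquad h(t)=t^2/\eta .$$
For $\eta=0$ we set $h(0)=0$ and $h(t)=\infty$ otherwise, so that $\hat T$ is a cheapest interpolator. Write $J^*=\min J$. For $\Omega=\Omega_{2/N}$, every globally optimal CP layer of width at least $m$ stores a cost-minimal decomposition of such a $\hat T$ (Fact A.1).

> **Algorithm 1 (Compression of a trained layer).**
> **Input:** the tensor $\hat T$ and a rank $R$.
> **Output:** any tensor $\tilde T$ of rank at most $R$ with $\|\hat T-\tilde T\|_F^2\le e_R(\hat T)^2+\tau^2$, where $e_R(T)=\inf_{\operatorname{rank}S\le R}\|T-S\|_F$.

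The algorithm does not use the training set. A tolerance is needed because the infimum need not be attained, and any smaller tolerance also works.

### 4.2 Characterizing Memorization: Layer Properties

**Definition 4.1 (layer cost).** A function $\Omega$ is a *layer cost* if it is positive on nonzero tensors and
$$\Omega(aT)=|a|^p\Omega(T),\qquad \Omega(T+T')\le\Omega(T)+\Omega(T'),\qquad \Omega(u)\le1\text{ for all atoms }u .$$

*Remark.* Weight decay on a Tucker or Tensor Train layer with $k\ge3$ factors and unrestricted ranks induces a layer cost with $p=2/k$. Subadditivity follows by joining two layers block-diagonally. Every layer cost is continuous, coercive and at most $\Omega_p$. Thus the CP cost is the largest layer cost.

**Definition 4.2 (memorization cost and signal cost).** These are $\mu=J^*/\sigma^p$ and $\nu=\Omega(T_*)/\sigma^p$, respectively.

The next theorem shows that an architecture in which memorization is expensive estimates every rank-one direction accurately.

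**Theorem 4.3.** *Let $\Omega$ be a layer cost, and fix $\eta\ge0$ and $L\ge1$. With high probability, every minimizer with $\|\hat T-T_*\|_F\le L\sigma$ satisfies*
$$\|\hat T-T_*\|\le C\sigma\Big(\mu^{-\frac1{2-p}}+(\nu/\mu)^{\frac1{2-2p}}\Big).$$
*Here the constants, including $\kappa_0$, may also depend on $L$.*

### 4.3 Generalization Guarantee of CP Layers

**Theorem 4.4 (Main Theorem).** *Let $\Omega=\Omega_p$ and fix $0\le\eta\le\tau^{2-p}$. With high probability, $\mu\asymp\kappa^{1-p/2}$ and every minimizer $\hat T$ has the following properties.*

1. *$\|\hat T-T_*\|\le C\sigma\sqrt{d/m}$ and $\|\hat T-T_*\|_F\le C\sigma$.*
2. *For every $R\ge1$, the output of Algorithm 1 satisfies*
$$\|\tilde T-T_*\|_F\le3e_R(T_*)+CR^{(N-1)/2}\,\sigma\sqrt{d/m}.$$

*If $\eta\le c\tau^{2-p}$, and in particular if $\eta=0$, then the following also hold.*

3. *$\|\hat T-T_*\|\ge c\sigma\sqrt{d/m}$ and $\|\hat T-T_*\|_F\ge c\sigma$.*
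4. *Every CP decomposition of $\hat T$ has $\sum_{r>c\kappa}\lambda_r\ge c\kappa\tau$. Every cost-minimal decomposition satisfies*
$$c\tau\le\lambda_j\le C\tau(\kappa/j)^{1/p}\qquad(1\le j\le c\kappa).$$

*Remark.* If $T_*$ has fixed rank $R$, part 2 gives excess risk $O(\sigma^2d/m)$. This is minimax optimal under Gaussian noise, because the rank-one tensors contain a $d$-dimensional linear model.

**Analysis of Theorem 4.4.** By part 4, memorization occupies at least $cm/d$ components of amplitude at least $c\tau$. The tail sum in part 4 is the *tensor noise bound* of Li et al. for a fully connected layer. It remains of order at least $\sigma\sqrt\kappa$ until the retained components have order $m$ parameters, so their bound does not tend to zero for this layer. By parts 1 and 3, the layer overfits in a tempered way. However, no rank-one direction carries more than $C\tau$ of the error, so low-rank approximation discards almost all of it.

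**Proof sketch of Theorem 4.4.** Take $\tau=1$. Standard estimates show that fitting the noise costs $\Theta(\kappa)$. Suppose the error has a low-rank part $b$ of large norm $\ell$. Subtracting $b$ adds only $O(\ell^p)$ to the cost. The remaining error fits $\xi-\mathsf Xb$, which is longer than $\xi$ by a factor $1+\Theta(\ell^2/\kappa)$.

We use rotation invariance to find an equally cheap tensor that fits a similarly lengthened multiple of $\xi$, up to another low-rank correction. Scaling this tensor down saves order $\ell^2$, which exceeds $O(\ell^p)$ and contradicts optimality.

The difficulty is that we have no Lipschitz bound for the optimal cost as a function of the labels. We therefore apply concentration to the distance from its sublevel sets. We measure that distance inside a subspace of dimension $O(d)$, where every correction has bounded rank. The complete proofs are in Appendices B and C.

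## 5 Consequences for Corrupted Labels and Pruning

### 5.1 Generalization under Corrupted Labels

Let $N\ge3$, and let $\Theta$ be a unit tensor of rank at most $r_0$. Each label is $\operatorname{sign}\langle\Theta,X_i\rangle$, replaced with probability $\alpha$ by a uniformly random sign. Let $\operatorname{err}(T)$ be the classification error of $T$ on clean test data.

**Corollary 5.1.** *Suppose that $\kappa_0d\le m\le d^N/4$ and $1-\alpha\ge C\sqrt{d/m}$. Let $\hat T$ be an interpolating CP layer of minimal weight decay, and let $\tilde T$ be its compression to rank $r_0$. Let $T_{\rm dense}$ be the interpolator of minimal Frobenius norm. With high probability,*
$$\operatorname{err}(T_{\rm dense})\ge\tfrac12-\sqrt{m/d^N},$$
$$\operatorname{err}(\hat T)\ge c,\qquad \tfrac12-\operatorname{err}(\hat T)\asymp1-\alpha,$$
$$\operatorname{err}(\tilde T)\le\frac{C}{1-\alpha}\sqrt{d/m}.$$

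*Remark.* For every $\alpha\in[0,1]$, Theorem 4.4 also gives
$$\|\hat T\|=(1-\alpha)\sqrt{2/\pi}\,\|\Theta\|+O\big(\sqrt{d/m}\big).$$
The leading value thus falls linearly with the corruption rate. At $\alpha=1$ it has exact order $\sqrt{d/m}$, although $\|\hat T\|_F\asymp1$.

### 5.2 Pruning Deep Matrix Factorizations

Weight decay on a product of $k\ge3$ square matrices induces the cost $\sum_js_j(T)^{2/k}$, where the $s_j$ are the singular values (Dai et al., 2021). This cost is subadditive (Rotfel'd, 1967), so it equals $\Omega_{2/k}$ with $N=2$.

**Corollary 5.2.** *Let $T_*$ have rank $r$, let the noise be independent of the inputs, and let $\hat T$ be an interpolating factorization of minimal weight decay. With high probability:*

- *$|s_j(\hat T)-s_j(T_*)|\le C\tau$ for all $j$.*
- *$s_j(\hat T)\asymp\tau$ for $r<j\le cm/d$.*
- *Keeping the $r$ largest singular values gives excess risk at most $C\sigma^2rd/m$.*

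*The constants do not depend on $r$.*

## 6 Conclusion and Discussion

A CP layer of minimal weight decay stores label noise in many small components, and its error is small in every rank-one direction. In this model, that explains its advantage over a dense layer, its resistance to output-preserving compression, and its small leading value. It also shows that compression can change the order of the test error.

The results concern global minimizers of one linear layer with Gaussian inputs and square loss. They do not cover gradient descent or nonlinear networks, and we make no claim that Algorithm 1 is efficient for $N\ge3$. For $N\ge3$ we also have not excluded that a few large stored components cancel against the rest. This is why Algorithm 1 approximates the tensor instead of deleting stored components. Whether deletion alone is optimal, as it is for matrices, remains open.

## References

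- M. Anthony and P. Bartlett. *Neural Network Learning: Theoretical Foundations*. Cambridge, 1999.
- S. Arora, R. Ge, B. Neyshabur and Y. Zhang. Stronger generalization bounds for deep nets via a compression approach. ICML, 2018.
- P. Bartlett, P. Long, G. Lugosi and A. Tsigler. Benign overfitting in linear regression. *PNAS*, 2020.
- G. Chinot, M. Löffler and S. van de Geer. On the robustness of minimum norm interpolators and regularized empirical risk minimizers. *Ann. Statist.*, 2022.
- Z. Dai, M. Karzand and N. Srebro. Representation costs of linear neural networks: analysis and design. NeurIPS, 2021.
- D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik-Chervonenkis dimension. *J. Combin. Theory A*, 1995.
- F. Koehler, L. Zhou, D. Sutherland and N. Srebro. Uniform convergence of interpolators: Gaussian width, norm bounds and benign overfitting. NeurIPS, 2021.
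- A. Ledent, R. Alves and Y. Lei. Generalization bounds for rank-sparse neural networks. arXiv:2510.21945, 2025.
- J. Li, Y. Sun, J. Su, T. Suzuki and F. Huang. Understanding generalization in deep learning via tensor methods. AISTATS, 2020.
- C. Liaw, A. Mehrabian, Y. Plan and R. Vershynin. A simple tool for bounding the deviation of random matrices on geometric sets. *Geometric Aspects of Functional Analysis*, 2017.
- N. Mallinar et al. Benign, tempered, or catastrophic: a taxonomy of overfitting. NeurIPS, 2022.
- C. Martin and M. Mahoney. Implicit self-regularization in deep neural networks. *JMLR*, 2021.
- S. Rotfel'd. Remarks on the singular numbers of a sum of completely continuous operators. *Funct. Anal. Appl.*, 1967.
- R. Saab and Ö. Yılmaz. Sparse recovery by non-convex optimization: instance optimality. *Appl. Comput. Harmon. Anal.*, 2010.
- V. Saligrama and M. Zhao. Thresholded basis pursuit. *IEEE Trans. Inform. Theory*, 2011.
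- G. Schechtman. Two observations regarding embedding subsets of Euclidean spaces in normed spaces. *Adv. Math.*, 2006.
- M. Staats, M. Thamm and B. Rosenow. Boundary between noise and information applied to filtering neural network weight matrices. *Phys. Rev. E*, 2023.
- T. Suzuki, H. Abe and T. Nishimura. Compression based bound for non-compressed network. ICLR, 2020.
- R. Vershynin. *High-Dimensional Probability*. Cambridge, 2018.
- G. Wang, K. Donhauser and F. Yang. Tight bounds for minimum $\ell_1$-norm interpolation of noisy data. AISTATS, 2022.
- P. Wojtaszczyk. Stability and instance optimality for Gaussian measurements in compressed sensing. *Found. Comput. Math.*, 2010.
- C. Zhang, S. Bengio, M. Hardt, B. Recht and O. Vinyals. Understanding deep learning requires rethinking generalization. ICLR, 2017.
- Y. Zhang and J. Kileel. Covering number of real algebraic varieties and beyond. arXiv:2311.05116, 2023.
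- L. Zhou, Z. Dai, F. Koehler and N. Srebro. Uniform convergence with square-root Lipschitz loss. NeurIPS, 2023.

---

# Supplementary Material

Appendix A collects common propositions. Appendices B and C prove Theorems 4.3 and 4.4, and Appendix D proves the corollaries. We use Bernstein's inequality, Dudley's inequality, and Gaussian and spherical concentration as stated in Vershynin (2018).

Dividing labels and tensors by $\tau$ replaces $\eta$ by $\eta/\tau^{2-p}$. In Appendices A to C we may therefore assume
$$\tau=1,\qquad\sigma=\sqrt\kappa,\qquad\Omega_p(T_*)\le\kappa^p .$$
We write $E=\hat T-T_*$. The constant $\kappa_0$ is chosen last. A *fiber* is one of the $d^{N-1}$ mutually orthogonal coordinate subspaces $\mathbb R^d\otimes e_{i_2}\otimes\cdots\otimes e_{i_N}$. Its elements have rank at most one.

## A Common Definitions and Propositions

### A.1 CP Decompositions

**Fact A.1.** *The minimum in Definition 1.1 is attained. For $\Omega=\Omega_p$, the value $J^*$ is attained by a decomposition with at most $m$ components.*

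*Proof.* Fix finitely many atoms. The nonnegative concave function $\sum\lambda_r^p$ attains its minimum over $\{\lambda\ge0:\sum\lambda_ru_r=T\}$ at a vertex, which has at most $d^N$ nonzero coordinates. Compactness gives the first claim. The same argument with the $m$ constraints $\sum\lambda_r\mathsf Xu_r=\mathsf X\hat T$ gives the second. ∎

**Lemma A.2.** *Let $s\ge1$ be an integer.*

1. *If $\operatorname{rank}S\le s$, then $\|S\|_*\le s^{(N-1)/2}\|S\|_F$ and $\Omega_p(S)\le s^{N-1}\|S\|_F^p$.*
2. *Every $T$ equals $S+B$ with $\operatorname{rank}S\le s$ and $\|B\|_*\le s^{1-1/p}\Omega_p(T)^{1/p}$.*
3. *Every $B$ equals $S'+B'$ with $\operatorname{rank}S'\le s$, $\|B'\|_F\le\|B\|_*/\sqrt s$ and $\|B'\|_*\le2\|B\|_*$.*

*Proof.* For part 1, the factors in each mode span at most $s$ dimensions. Expanding the first $N-1$ modes in orthonormal bases writes $S$ as a sum of at most $s^{N-1}$ orthogonal rank-one tensors.

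For part 2, keep the $s$ largest terms of a cost-minimal decomposition. Then $\lambda_s^p\le\Omega_p(T)/s$ and $\sum_{r>s}\lambda_r\le\lambda_s^{1-p}\Omega_p(T)$.

Part 3 is Maurey's sampling argument. Write $B=\|B\|_*\,\mathbb Eu$ for a random atom $u$. Let $S'$ be $\|B\|_*$ times the average of $s$ independent copies of $u$. Then $\|S'\|_*\le\|B\|_*$ and $\mathbb E\|B-S'\|_F^2\le\|B\|_*^2/s$. ∎

Let $\mathcal S_s$ be the set of unit tensors of rank at most $s$. Let $w(\mathcal K)=\mathbb E\sup_{T\in\mathcal K}\langle G,T\rangle$ be the Gaussian width, where $G$ is a standard Gaussian tensor. Zhang and Kileel (2023) prove a bound closely related to the next one.

**Lemma A.3.** *For $0<\epsilon\le1$, the set $\mathcal S_s$ has an $\epsilon$-net of size at most $(C/\epsilon)^{Csd}$. Hence $w(\mathcal S_s)\le C\sqrt{sd}$.*

*Proof.* For fixed $X$, the value $\langle S,X\rangle$ is a polynomial of degree $N$ in $sNd$ parameters. The classifiers $\operatorname{sign}\langle S,\cdot\rangle$ therefore have VC dimension $v\le2sNd\log_2(12N)$ (Anthony and Bartlett, 1999, Theorem 8.3).

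By Haussler (1995), a family of these classifiers with pairwise disagreement probability at least $\delta$ has at most $e(v+1)(2e/\delta)^v$ members. Under Gaussian inputs, unit tensors $S,S'$ disagree with probability $\angle(S,S')/\pi\ge\|S-S'\|_F/\pi$. This gives the net, and Dudley's inequality gives the width. ∎

### A.2 Properties of the Data

**Lemma A.4.** *There is a constant $\epsilon_0>0$ such that the following hold with high probability.*

- **(E1)** $\frac12\sqrt\kappa\le|\xi|\le2\sqrt\kappa$.
- **(E2)** $|\langle\xi,\mathsf XS\rangle|\le C\sqrt s\,\|S\|_F$ *for all $s\ge1$ and all $S$ of rank at most $s$.*
- **(E3)** $\frac12\|S\|_F\le|\mathsf XS|\le2\|S\|_F$ *for all $S$ of rank at most $4\epsilon_0\kappa$.*
- **(E4)** $|\mathsf XB|\le C(\|B\|_F+\|B\|_*/\sqrt\kappa)$ *for all $B$.*
- **(E5)** $J^*\le C\kappa$ *for every layer cost and every $\eta$.*

*Proof.* Property (E1) follows from Bernstein's inequality.

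The components of the inputs orthogonal to $\Theta$ are independent of $(\xi,\mathsf X\Theta)$. We can therefore write
$$\mathsf X^*\xi=a\Theta+\frac{|\xi|}{\sqrt m}P_{\Theta^\perp}G,\qquad a=\langle\xi,\mathsf X\Theta\rangle,\tag{1}$$
with $G$ standard Gaussian. The number $a$ is an average of $m$ centered variables of sub-exponential norm at most $C\sqrt\kappa$. Thus $|a|\le1$ except with probability $2e^{-cd}$. By (E1), $|\xi|/\sqrt m\le2/\sqrt d$. Lemma A.3 and Gaussian concentration give $\sup_{S\in\mathcal S_s}\langle P_{\Theta^\perp}G,S\rangle\le C\sqrt{sd}$ except with probability $e^{-sd}$. Summing these probabilities over $s$ proves (E2).

For a bounded symmetric set $\mathcal K$, the deviation inequality of Liaw et al. (2017) states that, with probability at least $1-2e^{-t^2}$,
$$\sup_{T\in\mathcal K}\big||\mathsf XT|-\|T\|_F\big|\le\frac C{\sqrt m}\Big(w(\mathcal K)+t\sup_{T\in\mathcal K}\|T\|_F\Big).$$
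Take $t=c\sqrt m$. The choice $\mathcal K=\mathcal S_{\lfloor4\epsilon_0\kappa\rfloor}$ gives (E3) for small $\epsilon_0$. The set $\{B:\|B\|_F\le1,\ \|B\|_*\le\sqrt\kappa\}$ has width at most $\sqrt\kappa\,w(\mathcal S_1)\le C\sqrt m$, which gives (E4).

For (E5), restrict $\mathsf X$ to the sum of $\lceil4\kappa\rceil\le d^{N-1}$ fibers. This subspace has dimension $n\ge4m$. The least singular value of an $m\times n$ standard Gaussian matrix is at least $\sqrt n-\sqrt m-t$ except with probability $e^{-t^2/2}$. Taking $t=\sqrt m/2$, we find $T$ in this subspace with $\mathsf XT=\xi$ and $\|T\|_F\le2|\xi|$. Hölder's inequality over the fibers gives $\Omega_p(T)\le\lceil4\kappa\rceil^{1-p/2}\|T\|_F^p\le C\kappa$. The tensor $T_*+T$ interpolates, so $J^*\le\kappa^p+C\kappa$. ∎

**Lemma A.5.** *Assume (E2) to (E4), and let $T=S+B$ with $\operatorname{rank}S\le s$. Then*
$$|\langle\xi,\mathsf XT\rangle|\le C\big(\sqrt s\,\|T\|_F+\|B\|_*\big).\tag{2}$$
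*If $s=\lceil\epsilon_0\kappa\rceil$, then also*
$$\|T\|_F\le C\big(|\mathsf XT|+\|B\|_*/\sqrt\kappa\big).\tag{3}$$

*Proof.* Split $B=S'+B'$ by Lemma A.2(3), and put $S''=S+S'$. This tensor has rank at most $2s$, and $\|S''\|_F\le\|T\|_F+\|B\|_*/\sqrt s$. Applying (E2) to $S''$ and to the atoms of a nuclear decomposition of $B'$ gives (2).

For (3), property (E3) gives $\|T\|_F\le2|\mathsf XT|+2|\mathsf XB'|+\|B'\|_F$. By (E4), the last two terms are at most $C\|B\|_*/\sqrt\kappa$. ∎

## B General Layers: Complete Proof of Theorem 4.3

### B.1 Rotation-Invariant Random Sets

The following lemma is a spherical form of the increment argument used by Schechtman (2006), applied to a distance function.

**Lemma B.1.** *Let $A$ be a random closed subset of a Euclidean space $Y$ of dimension $n\ge2$, with an orthogonally invariant law. Let $z_0,z_1\in Y$ have equal norms, and let $\theta>0$. With probability at least $1-2e^{-c\theta^2n}$, where $c$ is absolute, either $A$ is empty or*
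$$\operatorname{dist}(z_1,A)\le\operatorname{dist}(z_0,A)+\theta|z_1-z_0| .$$

*Proof.* By invariance, it suffices to fix a nonempty $A$ and replace $z_i$ by $Oz_i$, where $O$ is a Haar orthogonal map. Put $x=O(z_1+z_0)/2$ and $w=O(z_1-z_0)/2$. These vectors are orthogonal because $|z_0|=|z_1|$. Given $x$, the vector $w$ is uniform on the sphere of radius $|z_1-z_0|/2$ in $x^\perp$. The function $w\mapsto\operatorname{dist}(x+w,A)-\operatorname{dist}(x-w,A)$ is odd and $2$-Lipschitz. Spherical concentration gives the claim. ∎

### B.2 Proof of the Theorem

**Step 1: a finite family of sublevel sets.** Let $q$ be an integer constant, chosen below. Fix the following objects independently of the data.

- A set $\mathcal N$ of at most $(1+4N)^{Nd}$ atoms such that $\max_{u\in\mathcal N}\langle T,u\rangle\ge\|T\|/2$ for all $T$. A product of $1/(2N)$-nets of the unit sphere has this property.
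- For each $u\in\mathcal N$, a $1$-net $\mathcal B_u$ of the ball of radius $L\sqrt\kappa$ in $V_u=\operatorname{span}(u,\Theta)$. It lies in that ball and has at most $9L^2\kappa$ points.
- Mutually orthogonal subspaces $Q_1,\dots,Q_M$, each a sum of $q$ fibers, where $M=\lfloor\kappa/q\rfloor$.

Consider a tuple $(u,b_0,i,f)$ with $u\in\mathcal N$, $b_0\in\mathcal B_u$, $i\le M$, and an integer $1\le f\le\kappa^2$. Since $\kappa\le d^N$, there are at most $9L^2e^{C_Nd}$ tuples, where $C_N$ depends only on $N$. For each tuple put
$$U=V_u+Q_i,\qquad Y=\operatorname{span}(\xi,\mathsf XU),\qquad\ell=\|b_0\|_F,$$
$$\psi(z)=\min_{W\in U^\perp}\big[\Omega(T_*+W)+h(|\mathsf XW-z|)\big],$$
$$A=\{z\in Y:\ \psi(z)\le f,\ \ |z|^2\ge|\xi|^2+\ell^2/5\}.$$

Condition on $\xi\ne0$ and on the restriction of $\mathsf X$ to $U$. Since $\Theta\in U$, the restriction of $\mathsf X$ to $U^\perp$ is still Gaussian with independent entries. Its law is unchanged by left multiplication with any orthogonal map of $Y$, extended by the identity on $Y^\perp$. Hence the closed set $A$ has an orthogonally invariant law in $Y$. Almost surely $\dim Y\ge qd$.

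Apply Lemma B.1 with
$$z_0=\xi-\mathsf Xb_0,\qquad z_1=\frac{|z_0|}{|\xi|}\,\xi,\qquad\theta=\frac1{100}.$$
Choose $q$ so that $c\theta^2q\ge C_N+1$. With high probability, Lemma A.4 holds and every tuple with $A\ne\emptyset$ satisfies
$$\operatorname{dist}(z_1,A)\le\operatorname{dist}(z_0,A)+|z_1-z_0|/100.\tag{4}$$

The rest of the proof is deterministic. Every $b\in U$ has rank at most $q+r_0+1$. Thus (E2), (E3) and Lemma A.2(1) give
$$\tfrac12\|b\|_F\le|\mathsf Xb|\le2\|b\|_F,\qquad|\langle\xi,\mathsf Xb\rangle|\le C\|b\|_F,\qquad\Omega(b)\le C\|b\|_F^p .\tag{5}$$

**Step 2: choosing the tuple.** Let $\hat T$ be a minimizer with $\|E\|_F\le L\sqrt\kappa$. Choose $u\in\mathcal N$ with $\langle E,u\rangle\ge\|E\|/2$, and choose $b_0\in\mathcal B_u$ within distance $1$ of $P_{V_u}E$. Then
$$\|E\|\le2(\ell+1).\tag{6}$$

Put $E'=E-P_{V_u}E$. Since the $Q_i$ are orthogonal,
$$\sum_i\|P_{Q_i}E'\|_F^2\le L^2\kappa,\qquad\sum_i\|P_{Q_i}P_{V_u}\|_{\rm HS}^2\le2,$$
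where HS denotes the Hilbert-Schmidt norm. By Markov's inequality, some $i$ satisfies both $\|P_{Q_i}E'\|_F^2\le3L^2\kappa/M\le C$ and $\|P_{Q_i}P_{V_u}\|_{\rm HS}^2\le6/M\le3/4$. Fix this $i$.

Every element of $U\cap V_u^\perp$ has the form $w'=w-P_{V_u}w$ with $w\in Q_i$. It satisfies $\|w'\|_F\ge\|w\|_F/2$ and $\langle E',w'\rangle=\langle E',w\rangle$. Consequently $\|P_UE'\|_F\le2\|P_{Q_i}E'\|_F\le C$. For $b=P_UE$ we obtain
$$\|b-b_0\|_F\le C.\tag{7}$$
Set $f=\lfloor J^*+\Omega(b)\rfloor+1$. By (E5) and (5), $f\le\kappa^2$.

Property (E5) gives $\mu\le C\kappa^{1-p/2}$, so $\sigma\mu^{-1/(2-p)}\ge c$. By (6), the theorem holds whenever $\ell$ is bounded by a constant. We may therefore assume that $\ell$ exceeds a large constant. In particular, (7) gives $\|b-b_0\|_F\le\ell/100$.

**Step 3: a point of $A$ near the direction of $\xi$.** Take $W=E-b\in U^\perp$ in the definition of $\psi$. This gives
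$$\psi(\xi-\mathsf Xb)\le\Omega(\hat T-b)+h(|\mathsf XE-\xi|)\le J^*+\Omega(b)\le f .$$
By (5) and the lower bound on $\ell$,
$$|\xi-\mathsf Xb|^2\ge|\xi|^2+\tfrac14\|b\|_F^2-C\|b\|_F\ge|\xi|^2+\ell^2/5 .$$
The same bound holds for $|z_0|^2$. Hence $\xi-\mathsf Xb\in A$, and $\operatorname{dist}(z_0,A)\le|\mathsf X(b-b_0)|\le\ell/50$. Also $|z_1-z_0|\le2|\mathsf Xb_0|\le4\ell$. By (4), some $z\in A$ satisfies $|z-z_1|\le\ell/10$.

Write $z=\rho\xi-\mathsf Xb'$ with $\rho\in\mathbb R$ and $b'\in U$, and let $e=\xi/|\xi|$. By (5) and (E1),
$$|\langle e,\mathsf Xb'\rangle|\le C\|b'\|_F/\sqrt\kappa .$$
The component of $z$ orthogonal to $e$ therefore has norm at least $\|b'\|_F/4$. Its norm is also at most $\ell/10$, because $z_1$ is parallel to $e$. Thus $\|b'\|_F\le\ell$.

Next, $\langle z,e\rangle\ge|z_0|-\ell/10>0$. The norm condition in the definition of $A$ gives
$$\langle z,e\rangle^2\ge|\xi|^2+\ell^2/5-\ell^2/100\ge|\xi|^2+\ell^2/6 .$$
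Since $\rho|\xi|=\langle z,e\rangle+\langle e,\mathsf Xb'\rangle$, it follows that
$$\sqrt{1+\frac{\ell^2}{24\kappa}}-\frac{C\ell}\kappa\ \le\ \rho\ \le\ 1+\frac{5\ell}{|\xi|}.$$
We have $\ell\le L\sqrt\kappa$, and $\ell$ exceeds a large constant. Hence $\gamma=\rho-1$ satisfies
$$c\ell^2/\kappa\le\gamma\le10L.\tag{8}$$

**Step 4: comparison with the minimizer.** Let $W\in U^\perp$ attain $\psi(z)$, and define $T'=T_*+(W+b')/\rho$. Then
$$\rho T'=(T_*+W)+b'+\gamma T_*,\qquad\mathsf XT'-y=(\mathsf XW-z)/\rho .$$
Since $\rho\ge1$, we have $\rho^ph(t/\rho)\le h(t)$. Homogeneity and subadditivity give
$$\rho^pJ^*\le\rho^pJ(T')\le f+\Omega(b')+\gamma^p\Omega(T_*)\le J^*+C\ell^p+\gamma^p\Omega(T_*).$$

By (8), $\rho^p-1\ge c\gamma$ and $\ell\le C\sigma\sqrt\gamma$. Dividing by $\sigma^p$ gives
$$c\gamma\mu\le C\gamma^{p/2}+\gamma^p\nu .$$
Therefore $\gamma\le C\max\{\mu^{-2/(2-p)},(\nu/\mu)^{1/(1-p)}\}$. Together with $\ell\le C\sigma\sqrt\gamma$ and (6), this proves the theorem. ∎

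## C CP Layers: Complete Proof of Theorem 4.4

Here $\Omega=\Omega_p$ and $0\le\eta\le1$. We work on the event of Lemma A.4.

**Step 1: the Frobenius upper bound.** By (E5), $\Omega(E)\le J^*+\kappa^p\le C\kappa$ and
$$|\mathsf XE-\xi|^2\le\eta J^*\le C\eta\kappa.\tag{9}$$
Apply Lemma A.2(2) to $E$ with $s=\lceil\epsilon_0\kappa\rceil$, and then apply (3). For a constant $C_1\ge1$ we get
$$\Omega(E)\le C_1\kappa,\qquad\|E\|_F\le C_1\sqrt\kappa.\tag{10}$$

**Step 2: the spectrum and the memorization cost.** Suppose first that $|\mathsf XE-\xi|\le|\xi|/2$. By (9) and (E1), this holds whenever $\eta\le c$. Then
$$\langle\xi,\mathsf XE\rangle\ge|\xi|^2/2\ge\kappa/8.\tag{11}$$
By (2), (10) and (11), there is a constant $\epsilon_1>0$ such that every splitting $E=S+B$ with $\operatorname{rank}S\le4\epsilon_1\kappa$ has $\|B\|_*\ge c\kappa$.

Put $s=\lceil\epsilon_1\kappa\rceil$. By Lemma A.2(2), $T_*$ is within nuclear distance $s^{1-1/p}\kappa$ of a tensor of rank at most $s$. Every decomposition $\hat T=\sum\lambda_ru_r$ therefore satisfies
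$$\sum_{r>s}\lambda_r\ge(c-s^{1-1/p})\kappa\ge c\kappa/2 .$$
For a cost-minimal decomposition, the left side is at most $\lambda_s^{1-p}\Omega(\hat T)\le C\kappa\lambda_s^{1-p}$, so $\lambda_s\ge c$. Also $j\lambda_j^p\le C\kappa$ for every $j$. This proves part 4, and shows that $J^*\ge s\lambda_s^p\ge c\kappa$.

If instead $|\mathsf XE-\xi|>|\xi|/2$, then $\eta>0$ and $J^*\ge|\xi|^2/(4\eta)\ge\kappa/16$. In both cases $J^*\asymp\kappa$, which means $\mu\asymp\kappa^{1-p/2}$.

**Step 3: the operator-norm upper bound.** We have $\nu/\mu\le C\kappa^{p-1}$. Both terms in Theorem 4.3 are thus at most $C\kappa^{-1/2}$. That theorem, with $L=C_1$, gives $\|E\|\le C$. Together with (10), this proves part 1.

**Step 4: compression.** Let $S$ have rank at most $R$, and put $\Delta=\tilde T-S$. Expand the inequality $\|\hat T-\tilde T\|_F^2\le\|\hat T-S\|_F^2+1$ and use Lemma A.2(1):
$$\|\Delta\|_F^2\le2\langle\hat T-S,\Delta\rangle+1\le2\|\Delta\|_F\Big((2R)^{(N-1)/2}\|E\|+\|T_*-S\|_F\Big)+1 .$$
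Hence $\|\Delta\|_F\le2\|T_*-S\|_F+CR^{(N-1)/2}$. The triangle inequality and an infimum over $S$ give part 2.

**Step 5: the Frobenius lower bound.** From now on $\eta\le c$, so (11) holds. We claim that some constant $0<c_0\le1$ satisfies
$$\Omega(T)\le2C_1\kappa\ \text{ and }\ \|T\|_F\le c_0\sqrt\kappa\quad\Longrightarrow\quad|\langle\xi,\mathsf XT\rangle|\le\kappa/16.\tag{12}$$
Apply Lemma A.2(2) and (2) with $s=\lceil\Lambda\kappa\rceil$, where $\Lambda\ge1$. The inner product is then at most $C(c_0\sqrt\Lambda+\Lambda^{1-1/p})\kappa$. Since $p<1$, choosing $\Lambda$ large and then $c_0$ small proves (12). By (10), (11) and (12), $\|E\|_F>c_0\sqrt\kappa$.

**Step 6: the operator-norm lower bound.** For a constant $\delta>0$, consider the deterministic set
$$\mathcal K=\{T:\ \Omega(T)\le C_1\kappa,\ \ \|T\|_F\le C_1\sqrt\kappa,\ \ \|T\|\le\delta\}.$$
We show that $E\notin\mathcal K$ when $\delta$ is small.

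Fix a constant $0<\epsilon<1/2$, and put $s=\lceil\epsilon\kappa\rceil$. By parts 2 and 3 of Lemma A.2, each $T\in\mathcal K$ can be written as $S_T+B_T$ with
$$\operatorname{rank}S_T\le2s,\qquad\|S_T\|_F\le H\sqrt\kappa,\qquad\|B_T\|_*\le H\kappa,\qquad H=C\epsilon^{-1/p}.$$
By Lemma A.3 and a net for the norm of $S_T$, these low-rank parts can be divided into at most $\exp(C\epsilon m\log(1/\epsilon))$ cells of diameter at most $c_0\sqrt\kappa/2$.

Suppose that $S_T$ and $S_{T'}$ lie in one cell, and put $Z=T-T'$. Then
$$\|Z\|_F^2=\langle Z,S_T-S_{T'}\rangle+\langle Z,B_T-B_{T'}\rangle\le\tfrac12c_0\sqrt\kappa\,\|Z\|_F+4\delta H\kappa .$$
With $\delta=c_0^2/(8H)$, this gives $\|Z\|_F\le c_0\sqrt\kappa$. Choosing one tensor per cell yields a deterministic $c_0\sqrt\kappa$-net $\mathcal F\subset\mathcal K$.

By (1) and a Gaussian union bound, with high probability
$$\max_{T\in\mathcal F}\langle\xi,\mathsf XT\rangle\le C_1\sqrt\kappa\Big(1+\frac2{\sqrt d}\big(\sqrt{2\log|\mathcal F|}+\sqrt d\big)\Big)\le C\sqrt\kappa+C\kappa\sqrt{\epsilon\log(1/\epsilon)} .$$
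For small $\epsilon$ and large $\kappa_0$, this is less than $\kappa/16$. Every $T\in\mathcal K$ differs from a member of $\mathcal F$ by a tensor to which (12) applies. Thus $\langle\xi,\mathsf XT\rangle<\kappa/8$ on $\mathcal K$. By (11), $E\notin\mathcal K$, and (10) then forces $\|E\|>\delta$. This completes part 3. ∎

## D Proofs of the Corollaries

We return to the original scale.

*Proof of Corollary 5.1.* Put $\beta=(1-\alpha)\sqrt{2/\pi}$ and $T_*=\beta\Theta$. Since $\mathbb E\,y_i\langle\Theta,X_i\rangle=\beta$, Assumption 3.1(a) holds with $\sigma^2=1-\beta^2\asymp1$ and an absolute $K$. Lemma A.2(1) gives condition (c) for large $\kappa_0$. For Gaussian inputs, $\operatorname{err}(T)=\angle(T,\Theta)/\pi$.

The tensor $T_{\rm dense}$ lies in the span of the inputs, which is a uniformly random subspace of dimension $m$. With high probability, the projection of $\Theta$ onto this subspace has norm at most $2\sqrt{m/d^N}$. The inequality $\arcsin x\le\pi x/2$ gives the first claim.

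By Theorem 4.4 and Lemma A.2(1), $|\langle E,\Theta\rangle|\le C\tau$ and $\|E\|_F\asymp1$. Thus $\langle\hat T,\Theta\rangle\asymp1-\alpha$ and $\|P_{\Theta^\perp}\hat T\|_F\asymp1$. Hence $\cot\angle(\hat T,\Theta)\asymp1-\alpha$, which gives both claims about $\hat T$.

Finally, $\|\tilde T-\beta\Theta\|_F\le C\tau\le\beta/2$. The angle between $\tilde T$ and $\Theta$ is therefore acute, and its sine is at most $C\tau/\beta$. ∎

*Proof of Corollary 5.2.* Weyl's inequality and part 1 of Theorem 4.4 give the first claim, and with it the upper bound in the second. The singular value decomposition is cost-minimal, so part 4 gives the lower bound. Truncating this decomposition is a best rank-$r$ approximation, so part 2 with $N=2$ and $R=r$ gives the last claim. Since $\Theta=0$, no constant depends on $r$. ∎
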